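# Pareto Ensemble Pruning Beyond the Greedy Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble pruning seeks a small subset of $n$ trained learners with a small objective value. Qian, Yu, and Zhou proved that their PEP (Pareto Ensemble Pruning) approach matches greedy ordering on any objective within $O(n^4\log n)$ expected evaluations. However, the greedy ensemble can be far from the best one. In this paper, we prove that for any real-valued objective and any fixed $\epsilon\in(0,1]$, the unchanged PEP, in the same order of time, also comes within $(2+\epsilon)\beta k$ of the best ensemble of size at most $k$, for all $k$ at once. Here $\beta$ measures how much extrapolation from one-bit changes can overestimate the objective. It is small for smooth convex margin losses, but can be large for the 0-1 error. The worst-case error of greedy ordering is $\Theta(\beta k^2)$. When $k$ and $n/k$ are large, no method using $2^{o(k)}$ evaluations can lower the constant 2 on all objectives. Finally, the order $n^4\log n$ is tight for PEP, while rationing its local search gives the same guarantee in $O(n^2\log n)$ expected evaluations, which is optimal up to the logarithm.

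## Introduction

An ensemble combines the predictions of many base learners. Pruning it saves storage and prediction time, and may improve accuracy as well (Zhou, Wu, and Tang 2002). Ordering-based ensemble pruning (OEP) adds learners greedily and keeps a prefix of the resulting order (Martínez-Muñoz, Hernández-Lobato, and Suárez 2009). PEP (Qian, Yu, and Zhou 2015a) instead evolves a set of trade-offs between an objective $f$ and the size, using mutation and local search. Theorem 1 of that paper states that, whatever the objective and the size, PEP weakly dominates the OEP solution after $O(n^4\log n)$ expected evaluations. The proof waits until the local search replays OEP, so it certifies nothing beyond the greedy solution. A strict advantage is shown there for one family of tasks.

Later work has extended Pareto optimization in several directions; Qian (2026) gives a survey. For ensemble pruning, Wu et al. (2022) added the margin distribution as a further goal. For monotone submodular and approximately submodular maximization, Pareto optimization attains the greedy approximation ratios (Friedrich and Neumann 2015; Qian, Yu, and Zhou 2015b; Qian et al. 2019), and faster variants are known in the submodular case (Crawford 2021; Neumann and Witt 2023). Those guarantees use monotonicity, which pruning objectives generally lack. We know of no earlier strengthening of the guarantee of PEP for arbitrary objectives.

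The closest arguments come from local search, where the total gain of the moves toward an optimum is compared with the remaining gap (Cevallos, Eisenbrand, and Zenklusen 2017; Fujii 2020). Our parameter $\beta$ is in the spirit of Fujii's localizability. The usual exchange argument shows that a $k$-set which no swap improves is within $O(\beta k)$ of the best $k$-set. This does not give the desired result for PEP. With $\Theta(n)$ stored solutions, mutation makes a specified swap only once in $\Theta(n^3)$ iterations, whereas the time bound allows $O(n^2\log n)$ iterations for all sizes together.

This paper shows that single additions and deletions suffice within that budget. Let $G_k$ be the greedy ensemble of size $k$, and let $\mathrm{OPT}_k$ be the best objective value at size at most $k$. For fixed $\epsilon\in(0,1]$, the guarantees compare as follows.

| | Objective value at size at most $k$ | Expected evaluations |
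|---|---|---|
| PEP (Qian, Yu, and Zhou 2015a) | $f(G_k)$ | $O(n^4\log n)$ |
| PEP (Theorem 1) | $\min\{f(G_k),\ \mathrm{OPT}_k+(2+\epsilon)\beta k\}$ | $O(n^4\log n)$ |
| Rationed PEP (Theorem 1) | $\min\{f(G_k),\ \mathrm{OPT}_k+(2+\epsilon)\beta k\}$ | $O(n^2\log n)$ |

The following sections describe PEP, prove the new guarantee and the accompanying lower bounds, apply the guarantee to voting margins, and conclude.

## The PEP Approach

Let $h_1,\dots,h_n$ be the base learners, with $n\ge2$. We identify a pruned ensemble with a set $S\subseteq[n]=\{1,\dots,n\}$. Flipping bit $i$ of $S$ gives $S^i=S\triangle\{i\}$. For an objective $f:2^{[n]}\to\mathbb R$ to be minimized, let

$$f_k^*=\min_{|S|=k}f(S),\qquad \mathrm{OPT}_k=\min_{0\le j\le k}f_j^*.$$

**Definition 1 (Domination).** *$S$ weakly dominates $S'$ if $f(S)\le f(S')$ and $|S|\le|S'|$. It dominates $S'$ if, in addition, one of these inequalities is strict.*

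PEP keeps an archive $P$. A set *offered* to $P$ is discarded if some member dominates it. Otherwise it is accepted, and it replaces all members that it weakly dominates.

**Algorithm 1 (PEP; Qian, Yu, and Zhou 2015a).** *Start with one uniformly random set in $P$, and repeat:*

1. *Draw $S$ uniformly from $P$.*
2. *Flip its bits independently with probability $1/n$, and offer the result $S'$ to $P$.*
3. *If $S'$ is accepted, offer every set produced by $\mathrm{VDS}(S')$ to $P$.*

**Algorithm 2 (VDS, after Lin and Kernighan 1973).** *Make $n$ moves from the given set. In each move, flip the not yet flipped bit that gives the smallest value of $f$. Return the $n$ sets visited.*

OEP starts from $G_0=\emptyset$ and obtains $G_k$ from $G_{k-1}$ by the addition that minimizes $f$. We let OEP and VDS break ties by the same fixed rule, as the original analysis implicitly does. Then $\mathrm{VDS}(\emptyset)$ returns $G_1,\dots,G_n$. Both methods only compare values, so the convention $f(\emptyset)=+\infty$ can be replaced by a large finite value.

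We also study a variant that calls VDS less often.

**Algorithm 3 (Rationed PEP).** *Run Algorithm 1, but execute step 3 only when the iteration number is a multiple of $n^2$, or when $S'=\emptyset$ for the first time.*

The *optimization time* is the number of evaluations of $f$. One call of VDS makes $n(n+1)/2$ of them.

## Theoretical Analysis

Our bounds use one parameter of the objective, which the algorithms need not know.

**Definition 2 (Overshoot).** *Let*

$$\Gamma_f(S,T)=f(S)+\sum_{i\in S\triangle T}\big(f(S^i)-f(S)\big)-f(T).$$

*The overshoot of $f$ is $\beta=\max_{S\ne T}\Gamma_f(S,T)/|S\triangle T|$.*

Thus $\Gamma_f(S,T)$ is the amount by which the one-bit changes at $S$ overestimate $f(T)$. It vanishes when $|S\triangle T|=1$, so $0\le\beta<\infty$. It is linear in $f$, and it is zero for affine functions of the size. Hence every function $g(S)=f(S)+a|S|+b$ satisfies, for all $S$ and $T$,

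$$\sum_{i\in S\triangle T}\big(g(S^i)-g(S)\big)\le g(T)-g(S)+\beta(|S|+|T|).\tag{1}$$

We first prove the stronger guarantee. We then show that OEP does not share it and that its constant is optimal. Lastly, we bound the optimization time from below.

### PEP Can Approach the Whole Pareto Front

Theorem 1 compares PEP with both the greedy and the optimal ensembles. Its case $\epsilon=1$ contains Theorem 1 of Qian, Yu, and Zhou (2015a).

**Theorem 1.** *Let $f$ be any real-valued objective and let $0<\epsilon\le1$. After $O(\epsilon^{-1}n^4\log n)$ expected optimization time, and from then on, the archive of PEP contains for every $k\in[n]$ a set $S$ with*

$$|S|\le k\qquad\text{and}\qquad f(S)\le\min\big\{f(G_k),\ \mathrm{OPT}_k+(2+\epsilon)\beta k\big\}.$$

*Rationed PEP achieves the same in $O(\epsilon^{-1}n^2\log n)$ expected optimization time. The implied constants are absolute.*

The proof treats the greedy order as a starting point. PEP finds that order (Lemma 1), and its error is at most $\beta k^2$ (Lemma 2). The optimal values $f_j^*$ are almost convex in $j$ (Lemma 3), so progress on a suitable weighted sum of value and size leads to a good set of size below $k$. A second potential, the slope from the archive to the desired point, then carries this quality up to size $k$. Both potentials change geometrically and have polynomial range.

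Three facts hold for both algorithms.

- $|P|\le n+1$, since members have distinct sizes.
- A set that has been offered remains weakly dominated by some member forever.
- For any $S\in P$ and $i\in[n]$, an iteration draws $S$ and flips exactly bit $i$ with probability at least $\pi:=1/(en(n+1))$. These events are disjoint for different $i$.

Lemma 1 is the argument of Qian, Yu, and Zhou (2015a). We include it to cover the rationed variant.

**Lemma 1.** *Both algorithms call $\mathrm{VDS}(\emptyset)$ within $O(n^2\log n)$ expected iterations.*

*Proof.* The least size $j$ in $P$ never increases. While $j>0$, it decreases with probability at least $j\pi$. So $\emptyset$ enters $P$ within $\sum_{j=1}^n1/(j\pi)=O(n^2\log n)$ expected iterations, and it stays there. Each later iteration draws $\emptyset$ and flips no bit with probability at least $1/(4(n+1))$. No set dominates $\emptyset$, so the first iteration with $S'=\emptyset$ calls VDS. □

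**Lemma 2.** *For $0\le k\le n$, we have $f(G_k)\le f_k^*+\beta k^2$.*

*Proof.* Write $f(t\mid A)=f(A\cup\{t\})-f(A)$. For distinct $i,t\notin A$,

$$f(t\mid A\cup\{i\})-f(t\mid A)=\Gamma_f(A\cup\{i\},A\cup\{t\})\le2\beta.$$

Let $|T|=k$ and $f(T)=f_k^*$. List $T$ as $t_1,\dots,t_k$, placing each element of $T\cap G_k$ at the position where OEP selects it. Then $t_j\notin G_{j-1}$, so

$$f(G_j)-f(G_{j-1})\le f(t_j\mid G_{j-1})\le f(t_j\mid\emptyset)+2\beta(j-1).$$

Summing over $j$ gives $f(G_k)\le f(T)+\Gamma_f(\emptyset,T)+\beta k(k-1)\le f(T)+\beta k^2$. □

**Lemma 3.** *For $0\le p<k<q\le n$,*

$$f_k^*\le\frac{q-k}{q-p}f_p^*+\frac{k-p}{q-p}f_q^*+2\beta k.$$

*Proof.* Let $|Q|=q$ and $f(Q)=f_q^*$. Put $C=f_q^*+2\beta q$ and $\rho_j=(f_j^*-C)/(q-j)$ for $0\le j<q$. We claim that $\rho_j$ is non-increasing in $j$.

Fix $0\le j\le q-2$ and a set $S$ of size $j$ with $f(S)=f_j^*$. Let $d=q-j\ge2$ and $b=|S\setminus Q|$, so that $|Q\setminus S|=b+d$. Eq. 1, applied to $f$, $S$ and $Q$, gives

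$$(b+d)(f_{j+1}^*-f_j^*)+b(f_{j-1}^*-f_j^*)\le C-f_j^*.$$

Substituting $f_i^*=C+(q-i)\rho_i$ and rearranging yields

$$(b+d)(d-1)(\rho_{j+1}-\rho_j)\le b(d+1)(\rho_j-\rho_{j-1}).$$

For $j=0$ we have $b=0$, and the terms with factor $b$ are absent. The claim now follows by induction on $j$.

The inequality $\rho_k\le\rho_p$ reads $f_k^*\le\frac{q-k}{q-p}f_p^*+\frac{k-p}{q-p}C$. Since $q(k-p)\le k(q-p)$, the lemma follows. □

The first phase below follows a weighted sum through a Pareto archive, an idea used by Neumann (2007). The second phase linearizes a ratio, as in Dinkelbach (1967). Both use multiplicative drift (Doerr, Johannsen, and Winzen 2012; Doerr and Goldberg 2013) in the following form, which is immediate from Markov's inequality. Suppose that $W_t\in\{0\}\cup[1,\infty)$, that $W_0\le w$, and that $E[W_{t+1}\mid\text{history}]\le(1-\delta)W_t$. Then

$$\Pr(W_t>0)\le we^{-\delta t}.\tag{2}$$

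***Proof of Theorem 1.*** We count iterations from the end of the call in Lemma 1. From then on, each of $G_0,\dots,G_n$ is weakly dominated by a member of $P$. The best member of size at most $k$ therefore satisfies the first bound. It remains to prove the second. If $\beta=0$, it follows from Lemma 2, so assume $\beta>0$.

Call $k\ge1$ *critical* if $f_k^*<f_j^*$ for all $j<k$. Every $\mathrm{OPT}_k$ equals $f_{k'}^*$ for some $k'\le k$ that is critical or zero. As $\emptyset\in P$, it suffices to treat the critical sizes.

Fix a critical $k$ and a set $T$ of size $k$ with $f(T)=f_k^*$. Define

$$\lambda=\min_{0\le j<k}\frac{f_j^*-f_k^*+6\beta k}{k-j}>0,\qquad g(S)=f(S)-f_k^*+6\beta k-\lambda(k-|S|).$$

Let $p$ attain the minimum, and let $U$ have size $p$ and value $f_p^*$. Then $g(U)=0$ and $g(T)=6\beta k$. Moreover,

$$g(S)\ge0\ \text{ if }|S|<k,\qquad g(S)\ge4\beta|S|\ \text{ if }|S|\ge k.\tag{3}$$

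The first inequality is the definition of $\lambda$. For $|S|=k$, we have $g(S)\ge g(T)=6\beta k$. For $|S|=q>k$, apply Lemma 3 to $g$, which has the same overshoot as $f$. This gives $6\beta k\le\frac{k-p}{q-p}g(S)+2\beta k$, and so $g(S)\ge4\beta k\frac{q-p}{k-p}\ge4\beta q$.

*Phase 1.* This phase lasts until $P$ contains a set with $g<4\beta k$. By Eq. 3, such a set has size below $k$.

Since $\lambda>0$, weak domination cannot increase $g$. Hence $\min_{S\in P}g(S)$ is at most the $g$-value of every set offered so far. Let $W=\min_{S\in P}g(S)/(4\beta k)$ during the phase, and $W=0$ afterwards. Lemma 2 gives $g(G_p)\le\beta p^2$, so initially $W\le k/4$.

During the phase, let $S\in P$ minimize $g$. By Eq. 3, $g(S)\ge4\beta\max\{k,|S|\}$, and thus $\beta(|S|+|U|)\le g(S)/2$. Eq. 1 gives

$$\sum_{i\in S\triangle U}\big(g(S)-g(S^i)\big)\ge g(S)/2.$$

Generating $S^i$ lowers $W$ by at least $\max\{0,g(S)-g(S^i)\}/(4\beta k)$, and no outcome raises $W$. So $W$ decreases in expectation by at least $\pi W/2$ per iteration.

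*Phase 2.* Put $B=f_k^*+(2+\epsilon)\beta k$ and $M=(8+\epsilon)\beta k$. Call a set *good* if its size is at most $k$ and its value is at most $B$. This phase starts when Phase 1 ends, and lasts until $P$ contains a good set. For $|S|<k$, define

$$r(S)=\frac{M-g(S)}{k-|S|}=\lambda-\frac{f(S)-B}{k-|S|}.$$

Let $R$ be the largest value of $r$ among the members of size below $k$.

While the phase lasts, $R\ge r(X)$ for every set $X$ of size below $k$ that has been offered to $P$ or has belonged to it. Indeed, some member $X'$ weakly dominates $X$. It is not good, so $0<f(X')-B\le f(X)-B$. Also $k-|X'|\ge k-|X|$, and hence $r(X')\ge r(X)$. In particular, $R$ does not decrease.

The set that ended Phase 1 gives $R\ge(M-4\beta k)/k\ge4\beta$, and Eq. 3 gives $R\le M$. Let $W=M/R\in[1,9k/4]$ during the phase, and $W=0$ afterwards.

Let $S\in P$ attain $R$, and set

$$\tilde g(X)=g(X)-M+R(k-|X|).$$

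Then $\tilde g(S)=0$ and $\tilde g(T)=-(2+\epsilon)\beta k$. Since $|S|+|T|\le2k$, Eq. 1 gives

$$\sum_{i\in S\triangle T}\big(-\tilde g(S^i)\big)\ge\epsilon\beta k.\tag{4}$$

Every $S^i$ has size at most $k$. If one of them is good, the phase ends in the next iteration with probability at least $\pi$. Then $W$ decreases in expectation by at least $\pi W$.

Suppose that none is good. For $i\in S\triangle T$, we define $\xi_i\ge0$ so that $-\tilde g(S^i)\le2M\xi_i$.

- If $|S^i|=k$, then $\tilde g(S^i)=f(S^i)-B>0$. Put $\xi_i=0$.
- If $|S^i|<k$, then $-\tilde g(S^i)=(k-|S^i|)(r(S^i)-R)$. Put $\xi_i=\max\{0,r(S^i)/R-1\}$. The required bound holds because
$$k-|S^i|\le2(k-|S|)=\frac{2(M-g(S))}{R}\le\frac{2M}{R}.$$

By Eq. 4, the sum $\xi=\sum_i\xi_i$ is at least $\epsilon\beta k/(2M)\ge\epsilon/18$. Generating $S^i$ makes the next value of $W$ at most $W/(1+\xi_i)$. The expected decrease of $W$ is therefore at least

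$$\pi W\sum_i\frac{\xi_i}{1+\xi_i}\ \ge\ \pi W\frac{\xi}{1+\xi}\ \ge\ \frac{\pi\epsilon}{19}W.$$

*Total time.* By Eq. 2, each phase lasts more than $t$ iterations with probability at most $3ne^{-\pi\epsilon t/19}$, whatever happened before it. By a union bound, some critical size is unfinished after $2t$ iterations with probability at most $6n^2e^{-\pi\epsilon t/19}$. Summing this tail, capped at 1, and adding Lemma 1 gives $O(\epsilon^{-1}n^2\log n)$ expected iterations. The guarantee then persists, because members are replaced only by sets that weakly dominate them.

An iteration of PEP costs $O(n^2)$ evaluations. Rationed PEP calls VDS at most $1+t/n^2$ times in its first $t$ iterations, so these cost $O(t+n^2)$ evaluations. Both time bounds follow. □

### PEP Can Do Much Better Than OEP

By Lemma 2, the best of $G_0,\dots,G_k$ has value at most $\mathrm{OPT}_k+\beta k^2$. Theorem 2 shows that this quadratic error occurs in a binary classification task, even if OEP may return a prefix of any size.

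Given validation examples $(\boldsymbol x_l,y_l)_{l=1}^m$ with labels and predictions in $\{-1,1\}$, define the *lead* of $S$ on example $l$ as

$$v_l(S)=\sum_{i\in S}y_lh_i(\boldsymbol x_l).$$

The majority vote is correct when the lead is positive, and wrong when it is negative. We use the squared distance to a target lead $\tau$, a criterion of the margin distance type (Martínez-Muñoz, Hernández-Lobato, and Suárez 2009):

$$f(S)=\frac1m\sum_{l=1}^m\big(v_l(S)-\tau\big)^2.\tag{5}$$

Lemma 4 bounds the overshoot of such losses.

**Lemma 4.** *Suppose $f(S)=\varphi(\mathbf 1_S)$, where $\varphi:\mathbb R^n\to\mathbb R$ is convex, twice continuously differentiable, and satisfies $\partial_i^2\varphi\le L$ for all $i$. Then $\beta\le L/2$.*

*Proof.* Taylor's theorem along each coordinate gives

$$\sum_{i\in S\triangle T}\big(f(S^i)-f(S)\big)\le\langle\nabla\varphi(\mathbf 1_S),\mathbf 1_T-\mathbf 1_S\rangle+\frac L2|S\triangle T|.$$

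By convexity, the inner product is at most $f(T)-f(S)$. □

In Situation 1, the decoys are the most accurate classifiers, but they all fail on the same three examples. OEP takes so many decoys that no later addition can repair these mistakes.

**Situation 1.** *The $m=111$ examples are the pairs $(u,z)\in\{1,2,3\}\times\{0,\dots,36\}$. Split $\{1,\dots,36\}$ into four blocks $Z_1,\dots,Z_4$ of size nine. The pool has $c\ge1000$ copies of each of seven classifiers:*

- *$a_1,a_2,a_3$, where $a_j$ errs exactly when $u=j$;*
- *the decoys $d_1,\dots,d_4$, where $d_j$ errs exactly when $z\in Z_j\cup\{0\}$.*

*Thus $n=7c$. Let $k=3c$, and use Eq. 5 with $\tau=c$.*

**Theorem 2.** *In Situation 1, $\beta=1$ and $\mathrm{OPT}_k=0$. Every nonempty OEP prefix has value above $k^2/999$ and misclassifies a validation example. PEP finds a set of size at most $k$, value at most $3k$ and zero validation error in $O(n^4\log n)$ expected time. Rationed PEP does so in $O(n^2\log n)$ expected time.*

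*Proof.* Lemma 4 gives $\beta\le1$. Two copies $i,j$ of one classifier have $\Gamma_f(\{i\},\{j\})=2$, so $\beta=1$. The $3c$ non-decoys together have lead $c$ on every example, so $\mathrm{OPT}_k=0$.

Identify a classifier with its vector of $+1$ (correct) and $-1$ (wrong) entries, and normalize inner products by $m$. Then

$$\langle a_i,\mathbf 1\rangle=\tfrac13,\quad\langle d_j,\mathbf 1\rangle=\tfrac{17}{37},\quad\langle a_i,d_j\rangle=\tfrac{17}{111},\quad\langle d_j,d_{j'}\rangle=\tfrac1{37}\quad(j\ne j').$$

If the current lead vector is $v$, adding a classifier $h$ changes $f$ by $2\langle v-c\mathbf 1,h\rangle+1$.

Suppose OEP has selected $w\le c$ decoys and nothing else. The least used decoy $d_j$ has been selected $w_j\le w/4$ times, so a copy remains. For every $i$,

$$\langle v-c\mathbf 1,d_j\rangle=\frac{w+36w_j-17c}{37}\le\frac{30w-51c}{111}<\frac{17w-37c}{111}=\langle v-c\mathbf 1,a_i\rangle.$$

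Hence the first $c+1$ selections are decoys.

The leads on the three examples $(u,0)$ sum to the number of selected non-decoys minus three times the number of selected decoys. There are only $3c$ non-decoys, so this sum is negative for every nonempty prefix. Some lead is therefore negative, and $f>c^2/111=k^2/999$.

Theorem 1 with $\epsilon=1$ gives a set of size at most $k$ with $f\le3k=9c<c^2/111$. A non-positive lead alone would contribute at least $c^2/111$ to $f$. So all leads of this set are positive. □

### No Efficient Method Can Lower the Constant

Theorem 3 shows that the constant 2 in Theorem 1 is optimal over the class of all objectives. It applies to every algorithm that accesses $f$ only through evaluations.

**Theorem 3.** *Let $0<\epsilon\le1$, $k\ge64/\epsilon^2$ and $n\ge16k/\epsilon$. For every randomized algorithm making at most $N$ evaluations, there is an objective on which it outputs a set $S$ with $f(S)\le\mathrm{OPT}_k+(2-\epsilon)\beta k$ with probability at most $(N+1)2^{-\epsilon k/8}$.*

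The proof hides a random set, as is usual for value oracle bounds (e.g., Feige, Mirrokni, and Vondrák 2011). The objective falls with slope nearly 2 toward the hidden set, while a weak quadratic term in the size keeps the overshoot close to 1.

*Proof.* Let $\theta=\epsilon/8$. Put $\psi(x)=0$ for $x\le0$, and $\psi(x)=\int_0^x\min\{2,\theta t\}\,dt$ for $x>0$. Then $\psi$ is convex, its derivative is $\theta$-Lipschitz with values in $[0,2]$, and $\psi(x)\ge2x-2/\theta$. For a set $T$ of size $k$, define

$$f_0(S)=\tfrac\theta2(|S|-k)^2,\qquad z(S)=|S\cap T|-\theta(|S|+k),\qquad f_T=f_0-\psi\circ z.$$

We first bound the overshoot of $f_T$. For $S\ne U$, let $D=|S\triangle U|$, $u=|U|-|S|$ and $x=z(U)-z(S)$. Direct expansion gives $\Gamma_{f_0}(S,U)=\frac\theta2(D-u^2)$.

Let $\sigma_i=1$ on $U\setminus S$ and $\sigma_i=-1$ on $S\setminus U$. Then

$$x=\sum_{i\in S\triangle U}\sigma_i\big(\mathbf 1_T(i)-\tfrac12\big)+\big(\tfrac12-\theta\big)u,$$

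so $|x|\le D/2+|u|$. Since $\psi$ is convex and $z$ is affine,

$$\Gamma_{-\psi\circ z}(S,U)\le\psi(z(U))-\psi(z(S))-\psi'(z(S))\,x\le\int_0^{|x|}\min\{2,\theta t\}\,dt\le\tfrac\theta2u^2+D.$$

Adding the two parts gives $\beta\le1+\theta/2$.

Since $k\ge1/\theta^2$,

$$\mathrm{OPT}_k\le f_T(T)=-\psi\big((1-2\theta)k\big)\le-(2-4\theta)k+2/\theta\le-(2-6\theta)k.$$

Also $(2-\epsilon)\beta\le(2-8\theta)(1+\theta/2)<2-6\theta$. A successful output $S$ must therefore have $f_T(S)<0$, which requires $z(S)>0$.

Now draw $T$ uniformly among the sets of size $k$. For fixed $S$, using $k/n\le\theta/2$,

$$E\,2^{|S\cap T|}=\sum_{A\subseteq S}\Pr(A\subseteq T)\le(1+k/n)^{|S|}\le2^{\theta|S|}.$$

Markov's inequality gives $\Pr(z(S)>0)\le2^{-\theta k}$.

Fix the random bits of the algorithm and run it on $f_0$. Except with probability at most $(N+1)2^{-\theta k}$, all its queries and its output have $z\le0$. In that case its run on $f_T$ is identical, and it fails. Averaging over the random bits and over $T$ gives the required objective. □

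### Rationed PEP Can Be Much Faster Than PEP

Theorem 4 shows that, for fixed $\epsilon$, the time bound of Theorem 1 is tight for PEP. It also shows that the bound for Rationed PEP is within a logarithmic factor of the best possible.

**Theorem 4.**

*(a) Let $n$ be even and $f(S)=(|S|-n/2)^2$, which is Eq. 5 with $\tau=n/2$ for error-free classifiers. For $1\le k\le\sqrt n$, PEP needs $\Omega(n^4\log n)$ expected time before its archive contains any set of size at most $k$.*

*(b) Suppose an algorithm makes at most $N$ evaluations and, for every objective, outputs with probability at least $1/2$ a list $S_1,\dots,S_n$ in which each $S_k$ weakly dominates $G_k$. Then $N=\Omega(n^2)$.*

In part (a), VDS fills the archive but never helps to lower its least size. That a large archive slows mutation toward an extreme point is known for Pareto optimization without local search (see Doerr, Krejca, and Opris 2025). Part (b) is a counting argument.

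*Proof.* (a) Let $K=n/2$, and consider VDS from a set of size $j\le K$. It first makes $K-j$ additions. Then $K$ additions and $j$ deletions remain available. Each later move away from size $K$ is followed by a move back whenever one is available. At size $K$, available additions are thus at least as numerous as available deletions, so a deletion from size $K$ is always followed by an addition. Hence VDS visits all the sizes $j+1,\dots,K$ and never goes below $\min\{j,K-1\}$.

With probability $\Omega(1)$, the initial size lies in $[n/3,K-1]$ and the first iteration flips no bit. Condition on this event. After each iteration, $P$ then consists of one set of each size $\mu,\dots,K$, for some $\mu\le K-1$. Offspring larger than $K$ are rejected, and only mutation can lower $\mu$.

To reach size at most $\mu-a$, where $1\le a\le\mu$, a parent of size $\mu+d$ must lose at least $d+a$ elements. So the next least size $\mu'$ satisfies

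$$\Pr(\mu'\le\mu-a)\le\frac1{|P|}\sum_{d=0}^{K-\mu}\binom{\mu+d}{d+a}n^{-(d+a)}\le\frac{\mu-a+1}{n|P|}\sum_{d\ge0}\frac1{(d+a)!}.$$

Let $\Psi(\mu)=\sum_{i=1}^\mu(K-i+1)/i$. Since $K-\mu+a\le a|P|$,

$$E[\Psi(\mu)-\Psi(\mu')]=\sum_{a=1}^\mu\frac{K-\mu+a}{\mu-a+1}\Pr(\mu'\le\mu-a)\le\frac1n\sum_{a\ge1,\,d\ge0}\frac a{(d+a)!}=\frac{3e}{2n}.$$

To reach $\mu\le k$, the potential must fall by at least $\Psi(\lceil n/3\rceil)-\Psi(k)=\Omega(n\log n)$. Summing the expected decreases shows that this takes $\Omega(n^2\log n)$ expected iterations.

Given the past, each such iteration flips no bit with probability at least $1/4$. It then makes a full call of VDS without lowering $\mu$. The expected time is therefore $\Omega(n^4\log n)$.

(b) For a permutation of $[n]$, let $f(S)=-|S|$ if $S$ is one of its initial segments, and $f(S)=0$ otherwise. Then $G_k$ is the initial segment of length $k$, and no other set weakly dominates it. So a correct output determines the permutation.

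We may assume that $N\ge n$ and that no query is repeated. For fixed random bits, the run is determined by which queries have nonzero answers, and at most $n$ queries do. There are thus at most $\sum_{i\le n}\binom Ni\le(eN/n)^n$ possible outputs. For a uniformly random permutation, the success probability is at most $(eN/n)^n/n!\le(e^2N/n^2)^n$. Hence $N\ge n^2/(2e^2)$. □

## Application to Large-Margin Voting

For the 0-1 validation error, $\beta k$ may exceed the range of $f$. Theorem 1 then adds nothing to the quality guaranteed by the original theorem. However, running PEP on a smooth surrogate gives a guarantee for the majority vote on every binary task.

**Corollary 1.** *Consider binary classification with $m\ge2$ validation examples, and fix $k\in[n]$. Let $\eta=\sqrt{(\ln m)/k}$ and $f(S)=\eta^{-1}\ln\sum_le^{-\eta v_l(S)}$. In $O(n^4\log n)$ expected time, PEP finds a set $S$ with $|S|\le k$ and*

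$$\min_lv_l(S)\ \ge\ \max_{|T|\le k}\min_lv_l(T)-\tfrac52\sqrt{k\ln m}.$$

*Rationed PEP does so in $O(n^2\log n)$ expected time.*

*Proof.* The natural extension of $f$ to $\mathbb R^n$ is convex. Its second derivative in any coordinate is $\eta$ times the variance of a $\pm1$ variable. Lemma 4 thus gives $\beta\le\eta/2$. For every set $X$,

$$-\min_lv_l(X)\le f(X)\le-\min_lv_l(X)+(\ln m)/\eta.$$

By Theorem 1 with $\epsilon=1$, the loss in minimum lead is at most $(\ln m)/\eta+\frac32\eta k=\frac52\sqrt{k\ln m}$. □

In particular, suppose that some $k$ classifiers have lead at least $\gamma k>0$ on every example, and that $k>25(\ln m)/(4\gamma^2)$. Then PEP finds at most $k$ classifiers whose unweighted vote has zero validation error. Bounds of this order are familiar from boosting (Freund 1995) and randomized rounding (Raghavan and Thompson 1987). The corollary shows that PEP attains them by comparing objective values alone, using each member of the pool at most once.

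## Conclusion

The time that PEP needs to match greedy ordering also suffices, up to a constant factor, to approximate the whole Pareto front. For any real-valued objective and fixed $\epsilon$, its error at size $k$ is at most $(2+\epsilon)\beta k$, against a worst case of $\Theta(\beta k^2)$ for greedy ordering. When $k$ and $n/k$ are large, the constant 2 cannot be lowered with $2^{o(k)}$ evaluations. Rationing the local search reduces the worst-case expected time from $\Theta(n^4\log n)$ to $O(n^2\log n)$.

Several questions remain. The factor $\log n$ between Theorem 1 and Theorem 4(b) is open. A constant below 2 may be possible for convex losses, which Theorem 3 does not address. Finally, our results concern the objective on the validation set, and the test performance of Rationed PEP has yet to be studied.
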